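# Parallel-Correctness with Negation: Two Negated Atoms, Explicit Policies, and Transfer

Claude

*Autonomous unpublished manuscript*

## Abstract

A query is parallel-correct under a distribution policy if evaluating it separately on every server always yields its global result. For unions of conjunctive queries with safe negation, Geck, Ketsman, Neven and Schwentick proved that this property and its two halves, parallel-soundness and parallel-completeness, are coNEXPTIME-complete when the policy is given by rules or by an NP test. This paper sharpens that theorem and extends it from single policies to families of policies.

For the same policy classes, hardness needs only two servers and a union-free query with two negated atoms. For unions with at most one negated atom per disjunct, the problems are EXPTIME-complete. For explicitly listed policies, which may leave facts unassigned, soundness and correctness are coNEXPTIME-complete, while completeness is $\Pi_2^p$-complete.

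Our main result settles the transfer problem, which Geck et al. left open: is one query parallel-correct under every policy, over any universe, under which another one is? With or without union, this problem is $\mathrm{P}^{\mathrm{NEXPTIME}}$-complete. It is $\Pi_5^p$-complete for every fixed bound $k\ge3$ on the arity of input relations.

## 1 Introduction

In the massively parallel communication model of Koutris and Suciu [14], the simplest algorithms use a single round. A distribution policy sends each fact to some servers, every server evaluates the query on the facts it has received, and the answers are collected.

Ameloot et al. [2] call a query *parallel-correct* under a policy if this procedure gives the right result on all instances. They also consider a generalisation from one policy to a family: parallel-correctness *transfers* from $Q$ to $Q'$ if $Q'$ is parallel-correct under all policies under which $Q$ is. In that case $Q'$ can be evaluated after $Q$ without moving data. For conjunctive queries the two problems are complete for $\Pi_2^p$ and $\Pi_3^p$, respectively.

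Geck, Ketsman, Neven and Schwentick [9] added union and negation. Distributed evaluation can then both produce wrong answers and miss right ones, so they distinguish parallel-soundness from parallel-completeness. Their main theorem states that soundness, completeness and correctness are coNEXPTIME-complete for policies given by rules or by NP tests. The theorem does not cover explicitly listed policies, and its lower bound uses a network that grows with the input. Transfer in the presence of union and negation is posed there as future work.

We begin with a characterisation. The sets of facts that a server can soundly be responsible for are closed under intersection, and so they define a closure operator. This operator lets us extend the minimal-valuation criterion of [2, 9] to queries with negation (Theorem 4.5).

We then sharpen the main theorem of [9] (Theorem 5.1). For policies given by rules or NP tests, all three problems are coNEXPTIME-hard for a Boolean, union-free query with two negated atoms on two servers. Two negated atoms are necessary unless EXPTIME = NEXPTIME, because with one per disjunct the problems are EXPTIME-complete. We also classify explicitly listed policies. As in [9], they may leave facts unassigned. Here the three problems separate: completeness is $\Pi_2^p$-complete and the other two are coNEXPTIME-complete.

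Finally, we determine the complexity of transfer, for policies that come with a universe as in [9]. A direct algorithm would quantify over policies with doubly exponentially many servers. The characterisation brings the problem down to $\mathrm{P}^{\mathrm{NEXPTIME}}$, and we prove a matching lower bound (Theorem 6.1). Thus transfer is harder than parallel-correctness unless NEXPTIME = coNEXPTIME. For every fixed bound $k\ge3$ on the arity of input relations, transfer is $\Pi_5^p$-complete (Theorem 7.1). Both upper bounds allow union and inequalities, and both lower bounds use neither.

**Outline.** Section 2 reviews related work and Section 3 fixes notation. Section 4 contains the characterisation, and Section 5 the bounds for a given policy. Sections 6 and 7 treat transfer for unbounded and bounded arity. Section 8 concludes. The verification of one reduction is in the appendix.

## 2 Related work

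Ameloot et al. [2] characterise parallel-correctness and transfer for conjunctive queries by minimal valuations. Theorem 4.5 and Lemma 6.2 are modelled on their characterisations. From their $\Pi_3^p$ lower bound we take the idea of placing the two outermost quantifier blocks in the query heads. From [9] we take the encoding of circuits by atoms, and the use of labels and a selector relation to simulate a disjunction. Later work on the framework covers bag semantics [13] and distribution constraints [10]; see also Geck's thesis [8]. We know of no earlier classification of transfer with unrestricted safe negation.

The Horn-like behaviour of a single negated atom has been exploited in data exchange [3]. A complexity gap between one and two negated atoms is known for query answering over RDFS knowledge bases [6]. Our EXPTIME lower bounds are close in spirit to the one for single-rule Datalog by Gottlob and Papadimitriou [11]. Recent work on queries with negation studies containment, through homomorphism criteria [15] and over semirings [4].

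The $\mathrm{P}^{\mathrm{NEXPTIME}}$ upper bound uses the census technique with which Hemachandra collapsed the strong exponential hierarchy [12]. The matching lower bound starts from a clausal analogue of the extended tiling problem of Eiter, Lukasiewicz and Predoiu [7], which was also used in [5]. The $\Pi_5^p$ lower bound uses the isolation technique of Valiant and Vazirani [16], inside a deterministic reduction.

## 3 Definitions

We follow [9], with lighter notation.

### 3.1 Queries and instances

Let $\mathbf{dom}$ be an infinite set of values. For $U\subseteq\mathbf{dom}$, let $\mathit{facts}(U)$ be the set of facts over the input schema with all values in $U$. An *instance* is a finite set of facts.

A query in $\mathbf{CQ}^{\neg,\neq}$ is a constant-free rule whose body consists of positive atoms, negated atoms and inequalities. There is at least one positive atom, and every variable occurs in a positive atom. Finite unions of such rules form $\mathbf{UCQ}^{\neg,\neq}$. We omit a superscript if the feature is absent.

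A *valuation* $V$ for $Q$ maps the variables of one disjunct to values. We write $\mathit{head}(V)$, $\mathit{pos}(V)$ and $\mathit{neg}(V)$ for the images of the head, the positive atoms and the negated atoms. A valuation must respect the inequalities and have $\mathit{pos}(V)\cap\mathit{neg}(V)=\emptyset$. It is *satisfying* on $I$, and *derives* $\mathit{head}(V)$, if $\mathit{pos}(V)\subseteq I$ and $\mathit{neg}(V)\cap I=\emptyset$. The set of derived facts is $Q(I)$.

### 3.2 Policies

A *policy* $\mathbf P$ consists of a universe $U\subseteq\mathbf{dom}$ and a finite nonempty set of nodes, each responsible for a subset of $\mathit{facts}(U)$. We identify a node with this subset. A policy is *total* if every fact over $U$ belongs to a node. Totality is not required.

We use three representations.

- In $\mathcal P_{\rm fin}$, the universe and the facts of every node are listed.
- In $\mathcal P_{\rm rule}$, the universe is listed. Each node has a list of atoms with variables and constants, and contains their instantiations over $U$.
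- In $\mathcal P^k_{\rm npoly}$, for $k\ge2$, values and node names are the strings up to a length given in unary. Responsibility is decided by a given nondeterministic machine, in time $\ell^k$ on inputs of length $\ell$.

Let $\mathfrak P_{\rm npoly}=\{\mathcal P^k_{\rm npoly}\mid k\ge2\}$.

### 3.3 Algorithmic problems

Let $[Q,\mathbf P](I)$ be the union of the sets $Q(I\cap S)$ over all nodes $S$. The query $Q$ is *parallel-sound* under $\mathbf P$ if $[Q,\mathbf P](I)\subseteq Q(I)$ for all instances $I\subseteq\mathit{facts}(U)$. It is *parallel-complete* if the reverse inclusion always holds, and *parallel-correct* if it is both.

The problems Parallel-Sound, Parallel-Complete and Parallel-Correct ask for these properties, given $Q$ and $\mathbf P$. The problem Transfer asks, given $Q$ and $Q'$ over a common input schema, whether $Q'$ is parallel-correct under every policy under which $Q$ is. Here policies range over all universes and need no representation.

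Hardness refers to polynomial-time many-one reductions. We rely on the following results.

**Theorem 3.1 ([9]).** For $\mathbf{UCQ}^{\neg,\neq}$ and each of the above policy classes, Parallel-Sound, Parallel-Complete and Parallel-Correct are in coNEXPTIME.

**Theorem 3.2 ([2], as stated in [9]).** For $\mathbf{CQ}$ and $\mathcal P_{\rm fin}$, Parallel-Correct is $\Pi_2^p$-complete.

## 4 Parallel-correctness: a characterisation

Fix $Q\in\mathbf{UCQ}^{\neg,\neq}$. Call a set $S$ of facts *closed*, or *$Q$-closed*, if $Q(J\cap S)\subseteq Q(J)$ for every instance $J$. The first part of the next lemma is the restricted monotonicity observed in [1] and used in [9].

**Lemma 4.1.**

1. The sets $\emptyset$ and $\mathit{facts}(U)$ are closed, for every $U$.
2. Every intersection of closed sets is closed.
3. $Q$ is parallel-sound under a policy if and only if all its nodes are closed.

*Proof.* (1) We have $Q(\emptyset)=\emptyset$. A satisfying valuation on $J\cap\mathit{facts}(U)$ takes its values in $U$, so it is also satisfying on $J$.

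(2) For closed $S$ and $T$ we have $Q(J\cap S\cap T)\subseteq Q(J\cap S)\subseteq Q(J)$. On a finite $J$, every intersection agrees with a finite one.

(3) Closed nodes clearly give soundness. Conversely, let $Q$ be parallel-sound, let $S\subseteq\mathit{facts}(U)$ be a node, and let $J$ be any instance. Then $Q(J\cap S)\subseteq Q(J\cap\mathit{facts}(U))\subseteq Q(J)$. ∎

Every set $X$ of facts therefore has a least closed superset $\mathit{cl}_Q(X)$, which uses only values from $X$.

**Definition 4.2.** Let $V$ be a valuation for $Q$.

- A set $N\subseteq\mathit{neg}(V)$ *suffices* for $V$ if $\mathit{head}(V)\in Q(J)$ for all instances $J\supseteq\mathit{pos}(V)$ that are disjoint from $N$. Clearly $\mathit{neg}(V)$ suffices. Let $\mathit{need}(V)$ be the union of the inclusion-minimal sets that suffice.
- $V$ is *essential* if it is satisfying on some instance $I$ such that every closed $S$ with $\mathit{head}(V)\in Q(I\cap S)$ contains $\mathit{pos}(V)$. We call $I$ a *witness* for $V$.

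Without negation all sets are closed. Then $V$ is essential exactly if it is minimal in the sense of [2, 9], that is, if no valuation derives the same fact from a proper subset of $\mathit{pos}(V)$. With negation the notions differ.

**Example 4.3.** Consider the union of
$$H(x)\leftarrow A(x),\neg B(x)\qquad\text{and}\qquad H(y)\leftarrow A(y),B(y),C(y).$$
A closed set that contains $A(1)$ must contain $B(1)$, as the instance $\{A(1),B(1)\}$ shows. Hence $y\mapsto1$ is essential, with witness $\{A(1),B(1),C(1)\}$, although $x\mapsto1$ derives the same fact from $A(1)$ alone. □

**Lemma 4.4.** A set $S$ is closed if and only if $\mathit{pos}(V)\subseteq S$ implies $\mathit{need}(V)\subseteq S$, for every valuation $V$.

*Proof.* *(If)* Let $V$ be satisfying on $J\cap S$, and let $N$ be a minimal set that suffices for $V$. Then $N\subseteq S$, so $N\cap J=N\cap J\cap S=\emptyset$. Hence $\mathit{head}(V)\in Q(J)$.

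*(Only if)* Let $\mathit{pos}(V)\subseteq S$, and let $N$ be a minimal set that suffices. If $J\supseteq\mathit{pos}(V)$ is disjoint from $N\cap S$, then $J\cap S$ contains $\mathit{pos}(V)$ and is disjoint from $N$. Thus $\mathit{head}(V)\in Q(J\cap S)\subseteq Q(J)$. So $N\cap S$ suffices, and minimality gives $N\subseteq S$. ∎

**Theorem 4.5.** A query $Q\in\mathbf{UCQ}^{\neg,\neq}$ is parallel-correct under a policy with universe $U$ if and only if the following hold for every valuation $V$ over $U$.

- **(P1)** Every node that contains $\mathit{pos}(V)$ contains $\mathit{need}(V)$.
- **(P2)** If $V$ is essential, then some node contains $\mathit{pos}(V)$.

*Proof.* By Lemmas 4.1 and 4.4, (P1) is equivalent to parallel-soundness.

*(Only if)* Let $V$ be essential with witness $I$. It is satisfying on $I\cap\mathit{facts}(U)$. By completeness, $\mathit{head}(V)\in Q(I\cap S)$ for some node $S$. This node is closed and hence contains $\mathit{pos}(V)$.

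*(If)* We show completeness. Let $I\subseteq\mathit{facts}(U)$ and $f\in Q(I)$. Among the closed sets $T$ with $f\in Q(I\cap T)$, choose one for which $K=I\cap T$ is inclusion-minimal. Let $V$ derive $f$ on $K$.

If $S$ is closed and $f\in Q(K\cap S)$, then $T\cap S$ is closed, and minimality gives $K\subseteq S$. So $V$ is essential with witness $K$. By (P2), some node $S$ contains $\mathit{pos}(V)$. Then $V$ is satisfying on $I\cap S\cap T$. As $T$ is closed, $f\in Q(I\cap S)$. ∎

Whether a fact is needed or a valuation is essential depends only on the query. Both notions quantify over instances, so the characterisation is consistent with the exponential counter-examples in [9].

## 5 Parallel-correctness: few negated atoms and explicit policies

This section proves the following strengthening of the main theorem of [9].

**Theorem 5.1.**

1. For $\mathcal P_{\rm rule}$ and every class in $\mathfrak P_{\rm npoly}$, Parallel-Sound, Parallel-Complete and Parallel-Correct are coNEXPTIME-complete for Boolean $\mathbf{CQ}^\neg$ queries with two negated atoms.
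2. For the same classes, the three problems are EXPTIME-complete for $\mathbf{UCQ}^{\neg,\neq}$ queries with at most one negated atom per disjunct. Parallel-Complete and Parallel-Correct are hard already for Boolean $\mathbf{CQ}^\neg$ queries with one negated atom.
3. For $\mathcal P_{\rm fin}$, and for both $\mathbf{CQ}^\neg$ and $\mathbf{UCQ}^{\neg,\neq}$, Parallel-Sound and Parallel-Correct are coNEXPTIME-complete, and Parallel-Complete is $\Pi_2^p$-complete.

The lower bounds in (1) and (2) hold for total policies with two nonempty nodes and, for $\mathcal P_{\rm rule}$, a universe of size two. The coNEXPTIME lower bounds in (3) use policies that are not total.

### 5.1 Upper bounds

By Theorem 3.1, only two upper bounds remain.

**Proposition 5.2.** The problems in Theorem 5.1(2) are in EXPTIME. For $\mathbf{UCQ}^{\neg,\neq}$ and $\mathcal P_{\rm fin}$, Parallel-Complete is in $\Pi_2^p$.

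*Proof.* The facts and valuations over $U$, and the contents of all nodes, can be listed in exponential time. Regard each fact as a propositional variable stating that it belongs to $I$. The condition $f\notin Q(I\cap S)$ is the conjunction of the clauses
$$\bigwedge\mathit{pos}(W)\to\bigvee(\mathit{neg}(W)\cap S)$$
over all valuations $W$ with $\mathit{head}(W)=f$ and $\mathit{pos}(W)\subseteq S$. With one negated atom per disjunct, these are Horn clauses. That a fixed valuation is satisfying, globally or at a node containing its positive facts, is expressed by unit clauses.

A counter-example to soundness has a valuation that is satisfying at a node and whose head is not derived globally. A counter-example to completeness has a globally satisfying valuation whose head is derived at no node. So it is enough to test exponentially many Horn formulas of exponential size.

For the second claim, let $V$ derive on $I$ a fact that no node derives. Delete from $I$ all facts that belong neither to $\mathit{pos}(V)$ nor to a node. The local instances do not change, $V$ remains satisfying, and the instance now has polynomial size. Guess it together with $V$, and check universally that no node derives $\mathit{head}(V)$. ∎

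### 5.2 Lower bounds

We first set up an encoding that is reused in Section 6.

A *clause circuit* $C$ has inputs $p\in\{0,1\}^r$ and $x,y,z,z'\in\{0,1\}^n$. It consists of NAND gates, and every input feeds a gate. For each $p$, let $C_p$ be the set of clauses $x\wedge y\to z\vee z'$ such that $C$ accepts $(p,x,y,z,z')$. Shorter clauses are written by repeating a variable.

Put $\top=0^n$ and $\bot=1^n$. A set $M\subseteq\{0,1\}^n$ *violates* a clause if it contains $x$ and $y$ but neither $z$ nor $z'$. A *model* of $C_p$ contains $\top$, omits $\bot$, and violates no clause.

**Lemma 5.3.** Let $L\in\mathrm{NEXPTIME}$ be a set of pairs of strings. From $u$ and $1^r$ one can compute in polynomial time a clause circuit $C$ such that, for every $p\in\{0,1\}^r$:

1. $C_p$ has a model if and only if $(u,p)\in L$;
2. the only clause with all premises in $\{\top,\bot\}$ is $\top\to\iota\vee\bot$, for some $\iota\notin\{\top,\bot\}$.

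If $L\in\mathrm{EXPTIME}$, there is a *Horn variant* in which $z=z'$ in every clause and the clause in (2) is $\top\to\iota$.

*Proof.* This is the usual tableau construction. Take a deterministic one-tape verifier for $L$ with exponential running time, whose certificates are bit strings of a fixed exponential length. A variable $[j,i,\sigma]$ says that cell $i$ holds $\sigma$ at time $j$, where $\sigma$ includes the state if the head is there. Let $\delta$ be the local transition function. Besides the clause in (2), take:

- $\iota\to[0,i,0]\vee[0,i,1]$ for the certificate cells;
- $\iota\to[j,i,\sigma]$ for the contents of the other initial cells, and of the two boundary cells at all times;
- $[j,i-1,\sigma]\wedge[j,i,\sigma']\to[j,i,\sigma,\sigma']$, with auxiliary variables on the right;
- $[j,i,\sigma,\sigma']\wedge[j,i+1,\sigma'']\to[j+1,i,\delta(\sigma,\sigma',\sigma'')]$;
- $[j,i,\sigma]\to\bot$ if $\sigma$ contains the rejecting state.

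An accepting run yields a model. Conversely, a model contains the initial configuration for some certificate, and hence the entire run on it. This run cannot reject. Variables have names of polynomial length and clauses are recognisable in polynomial time, which gives $C$. For the Horn variant, omit the certificate. ∎

We translate $C$ into literals. Every atom of the body begins with the *tag* $(w_0,w_1,p_1,\dots,p_r)$, a tuple of variables that we do not display. The set $\mathrm{base}$ consists of
$$\mathtt{Nand}(w_0,w_0,w_1),\ \mathtt{Nand}(w_0,w_1,w_1),\ \mathtt{Nand}(w_1,w_0,w_1),\ \mathtt{Nand}(w_1,w_1,w_0),$$
$$R(w_0,\dots,w_0),\qquad \mathtt{Par}_i(w_0,w_0),\ \mathtt{Par}_i(w_1,p_i)\quad(i\le r).$$
The set $\mathrm{test}(o)$ consists of
$$R(\bar x),\ R(\bar y),\ \neg R(\bar z),\ \neg R(\bar z'),\qquad \mathtt{Par}_i(o,q_i)\quad(i\le r),$$
and one $\mathtt{Nand}$-atom per gate of $C$, relating the variables of its two arguments to its own variable. The inputs of $C$ are represented by $\bar q,\bar x,\bar y,\bar z,\bar z'$, the output gate by $o$, and the other gates by fresh variables. In the Horn variant we identify $\bar z'$ with $\bar z$, which leaves one negated atom.

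Fix a tag value $(0,1,p)$, where $0$ and $1$ name two distinct values and $p\in\mathbf{dom}^r$. Displayed facts carry this tag value. Let $B$ be the image of $\mathrm{base}$. Put $R(M)=\{R(v)\mid v\in M\}$ and $M(I)=\{v\in\{0,1\}^n\mid R(v)\in I\}$. We say that $I$ *passes the test* if $\mathrm{test}(o)$ can be satisfied on $I$ with this tag value and $o=1$.

**Lemma 5.4.** Let $I\supseteq B$.

1. If $p\in\{0,1\}^r$ and $M(I)$ violates a clause of $C_p$, then $I$ passes the test.
2. The converse holds if all $\mathtt{Nand}$- and $\mathtt{Par}$-facts of $I$ are in $B$.
3. If $R(\bot)\notin I$, then $\mathrm{test}(o)$ can be satisfied on $I$ with $o=0$.

*Proof.* For (1), evaluate $C$ on $p$ and the violated clause. For (2), the atoms $\mathtt{Par}_i(1,q_i)$ force $\bar q=p$. The $\mathtt{Nand}$-atoms force all inputs to be Boolean and all gates to be evaluated correctly. The $R$-literals then exhibit a violated clause. For (3), evaluate $C$ on $(0^r,\top,\top,\bot,\bot)$, which it rejects by Lemma 5.3(2). ∎

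**Proposition 5.5.** All lower bounds of Theorem 5.1 hold.

*Proof.* The $\Pi_2^p$ lower bound follows from Theorem 3.2, since queries without negation are always parallel-sound. For the others let $r=0$. By Lemma 5.3, deciding that $C$ has no model is coNEXPTIME-hard, and EXPTIME-hard in the Horn variant.

*Completeness and correctness in (1) and (2).* Take the query
$$H()\leftarrow \mathrm{base},\ \mathrm{test}(o),\ \mathtt{Sel}(w_1,w_0),\ \mathtt{Sel}(w_0,w_1),\ \mathtt{Sel}(o,v),\ R(v,\dots,v).$$
Let $U$ be any universe containing $0$ and $1$, and let $t$ be the fact $\mathtt{Sel}(0,0)$ with tag $(0,1)$. The nodes are $\{t\}$ and $\mathit{facts}(U)\setminus\{t\}$. The query is parallel-sound, because the first node derives nothing and $\mathtt{Sel}$ is never negated.

Suppose that $C$ has no model, and let $V$ be satisfying on $I$. If $t\notin\mathit{pos}(V)$, then $V$ is satisfying at the second node. Otherwise $V$ has tag $(0,1)$ and maps $o$ and $v$ to $0$. In particular, $I$ contains $B$, $\mathtt{Sel}(1,0)$ and $\mathtt{Sel}(0,1)$. If $R(\bot)\in I$, change the value of $v$ to $1$. If not, then $M(I)$ violates a clause, and Lemma 5.4(1) gives a satisfying valuation with $o=1$ and $v=0$. In both cases the second node derives $H()$.

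Suppose that $M$ is a model, and let $I=B\cup R(M)\cup\{\mathtt{Sel}(1,0),\mathtt{Sel}(0,1),t\}$. By Lemma 5.4(3), the query holds on $I$ with $o=v=0$. Without $t$, it needs $v=1$ or $o=1$. The first is impossible as $\bot\notin M$, and the second by Lemma 5.4(2). So completeness fails.

This reduction works for both variants of $C$.

*Soundness in (1) and (3).* Take $Q_0\colon H()\leftarrow\mathrm{base},\mathrm{test}(w_1)$ and the node $S=B\cup\{R(\bot)\}$. By Lemma 5.3(2), $\{\top\}$ violates a clause and $\{\top,\bot\}$ does not. Hence $S$ derives $H()$ exactly if
$$B\subseteq I\quad\text{and}\quad R(\bot)\notin I.\tag{$*$}$$
If $C$ has no model, every such $I$ passes the test, so $Q_0$ is parallel-sound. If $M$ is a model, then $B\cup R(M)$ is a counter-example. The node $S$ has six facts, so it can be listed. For (1), add the node $\mathit{facts}(U)$, which makes the policy total and does not affect soundness.

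*Soundness in (2).* Use the Horn variant, the union of $Q_0$ with $H()\leftarrow\mathrm{base},R(w_1,\dots,w_1)$, and the nodes $B$ and $\mathit{facts}(U)$. The node $B$ derives $H()$ exactly if $B\subseteq I$. If $C$ has no model, every such $I$ contains $R(\bot)$ or passes the test. A model $M$ again gives the counter-example $B\cup R(M)$.

*Correctness in (3).* Add $\neg R(w_1,\dots,w_1)$ to $Q_0$, which forces $w_0\ne w_1$. Let $U=\{0,1\}$. The nodes are $S$ and its mirror image under the exchange of $0$ and $1$. If the query holds on $I$, then $(*)$ or its mirror image holds, so the query is parallel-complete. As before, it is parallel-sound exactly if $C$ has no model.

Over $U=\{0,1\}$, the policies for (1) and (2) need only a constant number of rules. Their analysis holds for every larger universe. Responsibility can be tested in one pass, by comparison with a list stored in the finite control. Leaving all further nodes empty therefore gives the same bounds for $\mathfrak P_{\rm npoly}$. ∎

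**Remark 5.6.** Union matters for soundness in (2). A single rule with one negated atom derives nothing on $\mathit{facts}(D)$, for any finite $D$. So $\emptyset$ never suffices, and $\mathit{need}(V)=\mathit{neg}(V)$. By (P1), Parallel-Sound for such rules and $\mathcal P_{\rm rule}$ is in coNP.

## 6 Transfer: unions of conjunctive queries with negation

We now pass from one policy to the family of all policies under which a given query is parallel-correct.

**Theorem 6.1.** Transfer is $\mathrm{P}^{\mathrm{NEXPTIME}}$-complete, both for $\mathbf{CQ}^\neg$ and for $\mathbf{UCQ}^{\neg,\neq}$.

The theorem follows from Propositions 6.4 and 6.5.

### 6.1 Upper bound

**Lemma 6.2.** Let $Q,Q'\in\mathbf{UCQ}^{\neg,\neq}$. Parallel-correctness transfers from $Q$ to $Q'$ if and only if the following hold for every valuation $V'$ for $Q'$.

- **(T1)** $\mathit{need}(V')\subseteq\mathit{cl}_Q(\mathit{pos}(V'))$, where $\mathit{need}(V')$ refers to $Q'$.
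- **(T2)** If $V'$ is essential for $Q'$, then $\mathit{pos}(V')\subseteq\mathit{cl}_Q(\mathit{pos}(V))$ for some essential valuation $V$ for $Q$ that uses only values of $V'$.

*Proof.* *(If)* Let $Q$ be parallel-correct under $\mathbf P$. All nodes are $Q$-closed, so (T1) gives (P1) for $Q'$. Let $V'$ be essential and over the universe of $\mathbf P$, and take $V$ from (T2). By (P2) for $Q$, some node contains $\mathit{pos}(V)$. Being $Q$-closed, it contains $\mathit{pos}(V')$. This is (P2) for $Q'$.

*(Only if)* Take the values of $V'$ as the universe $U$. If (T1) fails, use the nodes $\mathit{facts}(U)$ and $\mathit{cl}_Q(\mathit{pos}(V'))$. If (T2) fails, use the node $\emptyset$ and the nodes $\mathit{cl}_Q(\mathit{pos}(V))$ for all essential valuations $V$ for $Q$ over $U$. In both cases Theorem 4.5 shows that $Q$ is parallel-correct and $Q'$ is not. ∎

All these notions are invariant under permutations of $\mathbf{dom}$. Fix a set $U$ with as many values as $Q'$ has variables. It is then enough to check (T1) and (T2) for valuations over $U$. The next lemma shows that the instances involved can be restricted in the same way.

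**Lemma 6.3.** Let $V$ be a valuation over $U$ for a query in $\mathbf{UCQ}^{\neg,\neq}$, and let $\mathit{cl}$ be the closure operator of that query.

1. If $N$ does not suffice for $V$, then an instance $J\subseteq\mathit{facts}(U)$ shows this.
2. If $V$ is essential, it has a witness $I\subseteq\mathit{facts}(U)$.
3. An instance $I$ on which $V$ is satisfying is a witness if and only if $\mathit{pos}(V)\subseteq\mathit{cl}(\mathit{pos}(W))$ for every $W$ that derives $\mathit{head}(V)$ on $I\cap\mathit{cl}(\mathit{pos}(W))$.

*Proof.* For (1) and (2), intersect the instance with $\mathit{facts}(U)$. This preserves the required property, because $\mathit{facts}(U)$ is closed, and so is $S\cap\mathit{facts}(U)$ for every closed $S$.

The condition in (3) is clearly necessary. Conversely, let $W$ derive $\mathit{head}(V)$ on $I\cap S$, with $S$ closed. Then $\mathit{cl}(\mathit{pos}(W))\subseteq S$, so $W$ is satisfying on $I\cap\mathit{cl}(\mathit{pos}(W))$. The condition yields $\mathit{pos}(V)\subseteq S$. ∎

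**Proposition 6.4.** Transfer for $\mathbf{UCQ}^{\neg,\neq}$ is in $\mathrm{P}^{\mathrm{NEXPTIME}}$.

*Proof.* We apply the census technique [12] twice. Let $A$ be a set of strings of polynomial length whose members can be verified in nondeterministic exponential time. Whether $|A|\ge c$ is then a NEXPTIME question, so binary search finds $|A|$ with polynomially many oracle calls. Given $|A|$, a nondeterministic exponential-time machine can list $A$ exactly. It guesses that many distinct members, verifies them, and aborts on failure.

Let $A_1$ be the set of pairs $(V,N)$ such that $V$ is a valuation over $U$ for $Q$ or $Q'$, marked with its query, and $N\subseteq\mathit{neg}(V)$ does not suffice for $V$. By Lemma 6.3(1) the technique applies, and we compute $|A_1|$.

From the list $A_1$, all sets $\mathit{need}(V)$ can be computed in exponential time. So can the closure of any subset of $\mathit{facts}(U)$, for either query. By Lemma 4.4, one repeatedly adds $\mathit{need}(W)$ whenever $\mathit{pos}(W)$ is present.

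Let $A_2$ be the set of essential valuations over $U$ for $Q$ or $Q'$. Given $|A_1|$, its members can be verified in nondeterministic exponential time: list $A_1$, guess a witness over $U$, and check Lemma 6.3(3). So we can compute $|A_2|$, passing $|A_1|$ along in the oracle calls.

A last oracle call receives both numbers, lists $A_1$ and $A_2$, and checks (T1) and (T2) exhaustively. ∎

### 6.2 Lower bound

**Proposition 6.5.** Transfer for $\mathbf{CQ}^\neg$ is $\mathrm{P}^{\mathrm{NEXPTIME}}$-hard.

*Proof.* Consider a polynomial-time machine with an oracle in NEXPTIME. We may assume that on input $u$ it asks exactly $r$ questions, whatever the answers. For a sequence $p\in\{0,1\}^r$ of answers, define two languages.

- $(u,p)\in L'$ if the machine rejects with these answers and all positively answered questions belong to the oracle.
- $(u,p)\in L$ if some negatively answered question belongs to the oracle.

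Both are in NEXPTIME. A pair lies in $L'\setminus L$ exactly if $p$ is the correct sequence of answers and the machine rejects. Let $C$ and $C'$ be the circuits of Lemma 5.3 for $L$ and $L'$. The machine accepts $u$ if and only if
$$\text{for all }p\in\{0,1\}^r:\quad C'_p\text{ has a model}\ \Longrightarrow\ C_p\text{ has a model}.\tag{†}$$

Build $\mathrm{base}$ and $\mathrm{test}$ from $C$. Build $\mathrm{base}'$ and $\mathrm{test}'$ from $C'$, with primed relation names and with fresh variables apart from the common tag $\tau$. Let $\mathrm{frame}$ consist of
$$\mathrm{base},\ \mathrm{base}',\ \neg R(w_1,\dots,w_1),\ \neg R'(w_1,\dots,w_1),\ \mathtt{Sel}(w_0,w_1),\ \mathtt{Sel}(w_1,w_0).$$
The queries are
$$\begin{aligned}
Q\colon\quad H(\tau)&\leftarrow\mathrm{frame},\ \mathrm{test}(o),\ \mathrm{test}'(o'),\ \mathtt{Sel}(o,o'),\\
Q'\colon\quad H(\tau)&\leftarrow\mathrm{frame},\ \mathrm{test}'(w_1).
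\end{aligned}$$

The frame forces $w_0\neq w_1$. So every possible output can be written as $f=H(0,1,p)$, for distinct values $0,1$ and some $p\in\mathbf{dom}^r$. Given $f$, let $B^+$ and $B^-$ be the images of the positive and the negated atoms of the frame. Call $I$ *framed* if it contains $B^+$ and is disjoint from $B^-$. We have the following, where (b) uses Lemma 5.4(3).

- **(a)** $f\in Q'(I)$ if and only if $I$ is framed and passes the primed test.
- **(b)** If $I$ is framed and passes one of the two tests, then $f\in Q(I)$.
- **(c)** If $f\in Q(I)$, then $I$ is framed. If moreover all $\mathtt{Sel}$-facts of $I$ are in $B^+$, then $I$ passes one of the tests.

We show that parallel-correctness transfers from $Q$ to $Q'$ if and only if (†) holds.

*(Only if)* Suppose that $C'_p$ has a model $M'$ and $C_p$ has none, and let $f=H(0,1,p)$. Every framed instance passes the unprimed test, so $Q$ derives $f$ exactly on framed instances.

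Over the universe $\{0,1\}$, take the node $B^+\cup B^-$ and its complement. The first node derives $f$ exactly if the instance is framed, and it derives nothing else. The second never derives $f$, and it contains all facts with other tag values. So $Q$ is parallel-correct.

On $I=B^+\cup R'(M')$, the first node sees $B^+$. This passes the primed test, because $\{\top\}$ violates a clause. By Lemma 5.4(2), $I$ does not pass it. So $Q'$ is not parallel-sound.

*(If)* Assume (†), and let $Q$ be parallel-correct under $\mathbf P$. Fix $f=H(0,1,p)$ and an instance $I$, both over the universe of $\mathbf P$. We show that $f\in Q'(I)$ exactly if $f\in[Q',\mathbf P](I)$.

If $p\in\{0,1\}^r$ and $C_p$ has no model, then neither has $C'_p$. Both queries then derive $f$ exactly on framed instances, and the claim follows from the correctness of $Q$.

Otherwise, put $K=\emptyset$ if $p\notin\{0,1\}^r$, and $K=R(M\setminus\{\top\})$ for a model $M$ of $C_p$ if $p\in\{0,1\}^r$. By Lemma 5.4(2), $B^+\cup K$ does not pass the unprimed test. Let $Z$ consist of $B^+$, $B^-$ and all primed facts. From (a)–(c) we get
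$$f\in Q(J\cup K)\iff f\in Q'(J)\qquad\text{for all instances }J\subseteq Z.\tag{‡}$$
Only facts in $Z$ affect whether $Q'$ derives $f$, so we may assume $I\subseteq Z$.

Let $f\in Q'(I\cap S)$ for a node $S$. By (a) and (b), $f\in Q((I\cup K)\cap S)$. Soundness of $Q$ gives $f\in Q(I\cup K)$, and (‡) gives $f\in Q'(I)$.

Conversely, let $f\in Q'(I)$. By (‡) and completeness of $Q$, some node $S$ has $f\in Q((I\cup K)\cap S)$. This local instance equals $((I\cap S)\cup K)\cap S$. As $S$ is $Q$-closed, $f\in Q((I\cap S)\cup K)$. Now (‡) gives $f\in Q'(I\cap S)$. ∎

## 7 Transfer: bounded arity

Bounding the arity of the input relations makes the relevant instances polynomial in size. The schema remains part of the input, and the arity of the heads is unrestricted.

**Theorem 7.1.** For every fixed $k\ge3$, Transfer for input relations of arity at most $k$ is $\Pi_5^p$-complete, both for $\mathbf{CQ}^\neg$ and for $\mathbf{UCQ}^{\neg,\neq}$.

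### 7.1 Upper bound

**Proposition 7.2.** For every fixed arity bound, Transfer for $\mathbf{UCQ}^{\neg,\neq}$ is in $\Pi_5^p$.

*Proof.* Take $U$ as in Section 6.1. By Lemmas 4.1 and 6.3, all sets below may range over subsets of $\mathit{facts}(U)$, which has polynomial size.

That $S$ is closed is a $\Pi_2^p$ property: for all $J$ and all satisfying valuations on $J\cap S$, some valuation derives the same fact on $J$. Hence $X\subseteq\mathit{cl}_Q(Y)$, which says that all closed supersets of $Y$ contain $X$, is in $\Pi_3^p$. Likewise, being a witness is in $\Pi_3^p$, so being essential is in $\Sigma_4^p$.

By Lemma 4.4, (T1) says that every $Q$-closed subset of $\mathit{facts}(U)$ is $Q'$-closed. This is in $\Pi_3^p$. Condition (T2) says that, for all $V'$, one $\Sigma_4^p$ property implies another. This is in $\Pi_5^p$. ∎

### 7.2 Lower bound

We reduce from the $\Pi_5^p$-complete problem of evaluating a formula
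$$\Phi=\forall a\,\exists b\,\forall c\,\exists d\,\forall e\ \varphi(a,b,c,d,e),$$
where $\varphi$ is propositional and every block has $n\ge1$ variables. Put
$$Y(a,b,c)=\{d\mid\forall e\ \varphi(a,b,c,d,e)\}.$$
The aim is to force two particular facts onto a common node if, for given $a$ and $b$, all the sets $Y(a,b,c)$ are nonempty. To keep the facts apart in the other case, we need to single out one element of each nonempty set.

A *filter* is a system of $n+1$ affine equations over $\mathrm{GF}(2)$ in $n$ unknowns. It *isolates* a subset of $\{0,1\}^n$ if exactly one element of the subset solves it. Let $m=16n^2$.

**Lemma 7.3 (after [16]).** For every family of at most $2^{2n}$ nonempty subsets of $\{0,1\}^n$, there are $m$ filters such that each member is isolated by one of them.

*Proof.* Choose $j\in\{2,\dots,n+1\}$ uniformly, choose $j$ uniformly random affine equations, and pad with equations $0=0$. Let $Y$ be nonempty. With probability at least $1/n$, the number $\mu=|Y|2^{-j}$ lies in $[1/4,1/2]$. In that case, by pairwise independence, $Y$ is isolated with probability at least $\mu(1-\mu)\ge1/8$. So $m$ independent filters all fail on $Y$ with probability at most $\exp(-2n)<2^{-2n}$. A union bound finishes the proof. ∎

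The reduction does not compute such filters. It adds them to the outermost universal block. Let $\alpha=(a,\lambda_1,\dots,\lambda_m)$ be a bit string that lists $a$ and the coefficients of $m$ filters, and let $\ell$ be its length.

Fix $\alpha$ and $b$. Put $Y_0(c)=Y(a,b,c)$. For $1\le i\le m$, let $Y_i(c)$ be the set of solutions of $\lambda_i$ in $Y_0(c)$.

Let $X$ be a set consisting of three markers $g,h,z$ and of elements $\gamma_{j,v}$ and $\delta_{i,j,v}$, for $0\le i\le m$, $1\le j\le n$ and $v\in\{0,1\}$. Define
$$K_c=\{\gamma_{j,c_j}\mid j\le n\},\qquad \Delta_i(d)=\{\delta_{i,j,d_j}\mid j\le n\},\qquad \Delta_i=\bigcup_d\Delta_i(d),\qquad T=X\setminus\{h\}.$$
A set $J\subseteq X$ *answers* $c$ if $J\cap\Delta_i=\Delta_i(d)$ for some $i$ and some $d\in Y_i(c)$. Neither $X$ nor $T$ answers any $c$.

We define a property $F=F_{\alpha,b}$ of subsets of $X$. It holds for $J$ if there is a $c$ with $K_c\subseteq J$ such that

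- **(F1)** $h\in J$ and $z\notin J$, or
- **(F2)** $z\in J$, $J\ne T$, and $J$ does not answer $c$.

In analogy with Section 4, a set $S\subseteq X$ is *$F$-closed* if $F(J\cap S)$ implies $F(J)$ for all $J\subseteq X$. Note that $F(X)$ holds, while $F(T)$ and $F(\emptyset)$ fail.

**Lemma 7.4.**

1. If $Y_0(c)\neq\emptyset$ for all $c$, then $X$ is the only $F$-closed set that satisfies $F$.
2. Suppose that $Y_0(c^*)=\emptyset$ for some $c^*$, and that every nonempty $Y_0(c)$ is isolated by some $\lambda_i$. Then there is a family $\mathcal S$ of $F$-closed sets, none containing both $g$ and $h$, such that $F(J)$ implies $F(J\cap S)$ for some $S\in\mathcal S$.

*Proof.* (1) Let $S$ be $F$-closed and satisfy $F$ via $c$. Choose $d\in Y_0(c)$. The set $J=K_c\cup\{h,z\}\cup\Delta_0(d)$ does not satisfy $F$. If $S$ satisfied (F1), then so would $J\cap S$, contradicting closedness. So $S$ satisfies (F2).

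Since $F(T)$ fails, $F(T\cap S)$ fails. But $T\cap S$ contains $K_c\cup\{z\}$ and does not answer $c$. Hence $T\cap S=T$. As (F2) gives $S\neq T$, we obtain $S=X$.

(2) Let $\mathcal S$ consist of $T$ and, for each $c$, the set
$$S_c=\begin{cases}K_c\cup\{h\}&\text{if }Y_0(c)=\emptyset,\\[2pt] K_c\cup\{h,z\}\cup\bigcup_{i=0}^m\bigcup_{d\in Y_i(c)}\Delta_i(d)&\text{otherwise.}\end{cases}$$
The set $T$ omits $h$, and each $S_c$ omits $g$.

We check closedness. If $F(J\cap T)$ holds, it holds by (F2). Then $J\ne T$, and $J$ satisfies (F2) as well.

Now let $F(J\cap S_c)$ hold, necessarily via $c$. If $Y_0(c)=\emptyset$, then $J\supseteq K_c\cup\{h\}$ and no set answers $c$. So $J$ satisfies (F1) or (F2), according to whether it omits or contains $z$.

If $Y_0(c)\ne\emptyset$, then $S_c$ contains $h$ and $z$, so (F1) carries over from $J\cap S_c$ to $J$. Suppose that $J\cap S_c$ satisfies (F2). Then $J$ does not answer $c$, because every possible answer lies inside $S_c$. Moreover $J\ne T$, because some $Y_i(c)$ is a singleton and so $T\cap S_c$ answers $c$. Thus $J$ satisfies (F2).

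Finally, let $F(J)$ hold via $c$. If $J$ satisfies (F1), so does $J\cap S_c$. If $J$ satisfies (F2) and $J\ne X$, then $J\cap T\neq T$, and $J\cap T$ satisfies (F2). If $J=X$, then $J\cap S_{c^*}$ satisfies (F1). ∎

Part (1) holds for every choice of filters. This is what allows them to be quantified universally.

**Proposition 7.5.** Transfer for $\mathbf{CQ}^\neg$ with input relations of arity at most three is $\Pi_5^p$-hard.

*Proof.* The property $F_{\alpha,b}(J)$ has certificates that can be checked in polynomial time. A certificate consists of $c$ and strings $e_0,\dots,e_m$. For (F2), one checks that $\varphi(a,b,c,d,e_i)$ is false whenever $J\cap\Delta_i=\Delta_i(d)$ and either $i=0$ or $d$ solves $\lambda_i$.

So we can construct in polynomial time a NAND circuit $\Gamma$ with inputs $s$, $\bar y=(y_1,\dots,y_{\ell+n})$, $(t_x)_{x\in X}$ and further certificate inputs, which accepts for some certificate exactly if
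$$s=0\qquad\text{or}\qquad F_{\bar y}(\{x\mid t_x=1\}).$$
Here $\bar y$ is read as a pair $(\alpha,b)$. We arrange that every input feeds a gate. By inserting double negations, we also arrange that each $y_i$ feeds only one gate, as both of its arguments.

This construction uses no tags. Let $\mathrm{frame}$ now consist of:

- all eight $\mathtt{Nand}$-atoms over $w_0,w_1$, positive if they belong to the truth table of NAND and negated otherwise;
- $P_x(w_0,w_0)$ and $\neg P_x(w_1,w_1)$, for $x\in X$;
- $A_i(w_0,w_0)$, for $i\le\ell+n$.

Let $\mathrm{gates}$ contain one $\mathtt{Nand}$-atom for each gate of $\Gamma$, with $w_1$ representing the output gate. The queries are
$$\begin{aligned}
Q\colon\quad H(w_0,w_1,s,\bar y)\leftarrow{}&\mathrm{frame},\ \mathrm{gates},\ A_i(s,y_i)\ \ (i\le\ell+n),\\
&P_x(w_0,t_x),\ \neg P_x(t_x,w_1)\ \ (x\in X);\\[4pt]
Q'\colon\quad H'(w_0,w_1,y_1,\dots,y_\ell)\leftarrow{}&\mathrm{frame},\ A_i(w_1,y_i)\ \ (i\le\ell),\ P_g(w_0,w_1),\ P_h(w_0,w_1).
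\end{aligned}$$
For $(w_0,w_1)=(0,1)$, the two $P_x$-literals make a Boolean value of $t_x$ equal to $1$ exactly if $P_x(0,1)$ is present. Thus $Q$ evaluates $F_{\alpha,b}$ on the facts it sees. The query $Q'$ demands, for every $\alpha$, a node that holds the facts for $\alpha$, $g$ and $h$.

The appendix verifies that parallel-correctness transfers from $Q$ to $Q'$ if and only if $\Phi$ is true. ∎

## 8 Discussion

For policies given by rules or NP tests, the coNEXPTIME-hardness found in [9] appears with two negated atoms, and one negated atom per disjunct gives EXPTIME. For explicit policies it persists for soundness and correctness, provided facts may be left unassigned. Transfer is $\mathrm{P}^{\mathrm{NEXPTIME}}$-complete in general, and $\Pi_5^p$-complete under every fixed input arity bound of at least three.

Several questions remain. We have not determined the complexity of transfer for unary or binary input relations, or for a fixed schema. Our transfer results also use the convention of [9] that each policy has its own universe. If every policy must distribute facts over all of $\mathbf{dom}$ to finitely many nodes, as in the conference version of [2], then the policies built in Lemma 6.2 are not available, and we make no claim about that variant. Finally, it would be useful to find syntactic classes of queries for which needed facts and essential valuations are easy to recognise.

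## Appendix: Proof for Section 7

*Proof of Proposition 7.5 (continued).* The frame forces $w_0\ne w_1$. For two distinct values, named $0$ and $1$, let $B^+$ and $B^-$ be the images of its positive and negated atoms under $(w_0,w_1)=(0,1)$.

*(If)* Let $\Phi$ be true, and let $Q$ be parallel-correct under a policy with universe $U$. Let $V'$ be a valuation for $Q'$ over $U$. Name $V'(w_0)$ and $V'(w_1)$ as $0$ and $1$, so that $\mathit{neg}(V')=B^-$.

For soundness it is enough to show that every node $S\supseteq B^+$ contains $B^-$. On $B^+$, the query $Q$ derives $H(0,1,0,0,\dots,0)$, with $s$, all $y_i$ and all $t_x$ set to $0$. It derives this fact on no instance that meets $B^-$. If some $f\in B^-$ were missing from $S$, the instance $B^+\cup\{f\}$ would contradict the soundness of $Q$.

For completeness it is enough to find a node that contains $\mathit{pos}(V')$. For $i\le\ell$ put $v_i=V'(y_i)$. These values need not be Boolean. Let $\alpha_i=1$ if $v_i=1$, and $\alpha_i=0$ otherwise, and let $a$ be the first block of $\alpha$. Choose $b$ such that $Y(a,b,c)\neq\emptyset$ for all $c$, and put $v_{\ell+j}=b_j$ for $j\le n$. Define
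$$E=B^+\cup\{A_i(1,v_i)\mid i\le\ell+n\}\cup\{\mathtt{Nand}(v_i,v_i,1)\mid v_i\notin\{0,1\}\},$$
$$I_J=E\cup\{P_x(0,1)\mid x\in J\}\quad\text{for }J\subseteq X,\qquad f=H(0,1,1,\bar v).$$

**Claim.** For $K\subseteq I_X$, we have $f\in Q(K)$ if and only if $K=I_J$ for some $J$ that satisfies $F_{\alpha,b}$.

A valuation that derives $f$ on $K$ requires $B^+$ and all facts $A_i(1,v_i)$. For non-Boolean $v_i$, the gate fed by $y_i$ can only be mapped to $\mathtt{Nand}(v_i,v_i,1)$. So $E\subseteq K$, and $K=I_J$ for some $J$. The $P_x$-literals force $t_x=1$ for $x\in J$ and $t_x=0$ otherwise. Replacing all non-Boolean values by $0$ maps every $\mathtt{Nand}$-fact of $E$ into the truth table. This gives an accepting computation of $\Gamma$ with $s=1$ and $\bar y=(\alpha,b)$, so $F_{\alpha,b}(J)$ holds.

Conversely, such a computation yields a satisfying valuation on $I_J$ once each $y_i$ is given the value $v_i$. This proves the claim.

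As $F_{\alpha,b}(X)$ holds, $f\in Q(I_X)$. By completeness of $Q$, some node $S$ has $f\in Q(I_X\cap S)$. By the claim, $I_X\cap S=I_{S_0}$ for a set $S_0$ that satisfies $F_{\alpha,b}$. For every $J$ we then have $I_J\cap S=I_{J\cap S_0}$. The soundness of $Q$ and the claim show that $S_0$ is $F_{\alpha,b}$-closed. By Lemma 7.4(1), $S_0=X$. Hence $S\supseteq I_X\supseteq\mathit{pos}(V')$.

*(Only if)* Let $\Phi$ be false. Choose $a$ such that for every $b$ some $Y(a,b,c)$ is empty. Apply Lemma 7.3 to the nonempty sets $Y(a,b,c)$, where $b$ and $c$ vary. Let $\alpha^*$ consist of $a$ and the resulting filters.

For $\bar v=(\alpha,b)\in\{0,1\}^{\ell+n}$, let $\mathcal S_{\bar v}$ be the family from Lemma 7.4(2) if $\alpha=\alpha^*$, and $\{X\}$ otherwise. In both cases,
$$F_{\bar v}(J)\iff F_{\bar v}(J\cap S_0)\text{ for some }S_0\in\mathcal S_{\bar v}.\tag{§}$$

Let $U=\{0,1\}$. For each $\bar v$ and each $S_0\in\mathcal S_{\bar v}$, the policy has a *primary* node that contains:

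- all $\mathtt{Nand}$-facts;
- all facts $P_x(0,0)$, $P_x(1,1)$, $A_i(0,0)$ and $A_i(0,1)$;
- the facts $A_i(1,v_i)$ for $i\le\ell+n$, and $P_x(0,1)$ for $x\in S_0$.

It also has the mirror image of each primary node under the exchange of $0$ and $1$.

We show that $Q$ is parallel-correct. By symmetry it is enough to consider outputs $f=H(0,1,s,\bar v)$. For an instance $I$ over $U$, we have $f\in Q(I)$ exactly if both of the following hold.

1. $I$ contains $B^+$ and all facts $A_i(s,v_i)$, and is disjoint from $B^-$.
2. $s=0$, or $F_{\bar v}(J)$ holds for $J=\{x\mid P_x(0,1)\in I\}$.

Every node contains $B^-$. So if condition 1 holds at a node, it holds globally.

For $s=0$, condition 1 on $I$ implies condition 1 at every primary node. Hence $f$ is derived globally exactly if it is derived at some node.

For $s=1$, no mirrored node derives $f$, since such a node contains no fact $P_x(0,1)$ and $F_{\bar v}(\emptyset)$ fails. A primary node for a tuple other than $\bar v$ lacks one of the facts $A_i(1,v_i)$. The primary node for $\bar v$ and $S_0$ derives $f$ exactly if condition 1 holds on $I$ and $F_{\bar v}(J\cap S_0)$ holds. By (§), global and distributed evaluation agree on $f$.

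Finally, let $V'$ be the valuation for $Q'$ with $(w_0,w_1)=(0,1)$ and $(y_1,\dots,y_\ell)=\alpha^*$. All variables of $Q'$ occur in its head, so only $V'$ can derive $\mathit{head}(V')$. A node containing $\mathit{pos}(V')$ would be a primary node for some $(\alpha^*,b)$ and some $S_0\supseteq\{g,h\}$. There is no such node. Hence $Q'$ is not parallel-complete on the instance $\mathit{pos}(V')$, and parallel-correctness does not transfer. ∎
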